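# Sharp Overlap Bounds on the Convergence Rate of the EM Algorithm for Mixture of Experts

Claude

*Autonomous unpublished manuscript*

The expectation-maximization (EM) algorithm for mixture of experts (ME) converges quickly when the experts overlap little. Under three conditions on the model, Yang and Ma (2011) bounded its asymptotic rate, with a Newton inner loop, by $o(e^{0.5-\varepsilon})$, where $e$ is the average overlap. In this letter, we determine the true dependence on the overlap. Under their first condition alone, that the gates are at least $\omega$, the rate lies between $4e$ and $(4/\omega+o(1))\,e\ln^2(1/e)$. Both orders are attained, and so is the constant $4/\omega$. Under their first two conditions, an explicit integral of the conditional overlap gives the rate of every model up to constant factors. Without the first condition, the rate can tend to one while $e\to0$. For log-concave inputs, we therefore prove a sharp, dimension-free bound in terms of a relative overlap, with no condition on the parameters. Finally, we show that the sample EM algorithm contracts by a factor of nearly first order in $e$, with a neighborhood radius and a sample size that do not depend on $e$.

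## 1 Introduction

In the ME architecture of Jacobs, Jordan, Nowlan, and Hinton (1991), a gating network assigns each input at random to one of several regression models. Jordan and Jacobs (1994) fitted it by the EM algorithm (Dempster, Laird, & Rubin, 1977), and Jordan and Xu (1995) analyzed the resulting iteration. The gate has no closed-form update, so it is trained in an inner loop, by iteratively reweighted least squares (IRLS) or by the Newton-Raphson method (Chen, Xu, & Chi, 1999).

Ma, Xu, and Jordan (2000) introduced an overlap measure $e$ for gaussian mixtures and proved that the asymptotic rate of EM is $o(e^{0.5-\varepsilon})$ for every $\varepsilon>0$. Ma and Xu (2005) extended the analysis to exponential families, and Ma and Fu (2005) showed that EM is locally a contraction when the overlap is small and the sample is large. The work closest to ours is Yang and Ma (2011). They bounded the rate for ME by a term due to the inner loop plus $o(e^{0.5-\varepsilon})$. They assumed bounded inputs, gates bounded below, comparable covariance eigenvalues, and comparable distances between experts.

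Later work has mostly used separation in place of overlap. Following Balakrishnan, Wainwright, and Yu (2017), local guarantees were obtained for spherical gaussian mixtures (Kwon & Caramanis, 2020a; Segol & Nadler, 2021), for an unknown common covariance (Bing, Kong, & Li, 2025), and for mixtures of regressions (Kwon & Caramanis, 2020b). At separation $\Delta$, the one-step estimate of Segol and Nadler decays at best like $\exp(-\Delta^2/16)$, which is again about the square root of the overlap. The first power, up to logarithms, appears for two symmetric gaussians with known weights and covariance (Daskalakis, Tzamos, & Zampetakis, 2017).

For ME itself, Makkuva, Oh, Kannan, and Viswanath (2019) analyzed EM for the gate with the experts held fixed. Fruytier, Mokhtari, and Sanghavi (2024), extending Kunstner, Kumar, and Schmidt (2021), related local convergence to the missing information and, for two symmetric experts, to the signal-to-noise ratio. Candocia, Varma, and Davenport (2026) proved global convergence of overparameterized gradient EM for well-separated input clusters. To our knowledge, the general bound $o(e^{0.5-\varepsilon})$ has not been improved.

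In this letter, we replace that bound by the optimal one, including its leading constant (theorem 1), and find the exact order of the rate for each model (theorem 2). We then remove all conditions on the parameters for log-concave inputs (theorem 3) and treat finite samples (theorem 4). The main observation is that missing information is the mean of a squared score against a weight in $[0,1]$ whose own mean is the overlap. The scores have exponential tails, so such a weight can gain only logarithmic factors.

Section 2 describes the algorithm and its Jacobian. Section 3 collects definitions and lemmas, and section 4 proves the main theorems. Section 5 establishes sharpness by examples, and section 6 concludes.

## 2 The EM Algorithm and Its Asymptotic Convergence Rate

Let $x\in\mathbb R^n$ have a density $P(x)$ with finite moments of all orders and a nonsingular covariance matrix, and put $u=(x^T,1)^T$. Given $x$, a hidden label $z\in\{1,\dots,K\}$, $K\ge2$, equals $j$ with probability

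$$g_j=\frac{\exp(\theta_{0j}^Tu)}{\sum_l\exp(\theta_{0l}^Tu)},\qquad\theta_{0K}=0.$$

The output $y\in\mathbb R^m$ is then drawn from $\mathcal N(W_zu,\Sigma_z)$. The parameter $\Theta$ consists of $\theta_0$, the $W_j$, and the positive definite $\Sigma_j$. Write

$$q_j=g_j\,\mathcal N(y;W_ju,\Sigma_j),\qquad p=\sum_jq_j,\qquad h_j=q_j/p.$$

Expectations are taken under the true parameter $\Theta^*$.

In the large sample limit, one EM iteration from $\Theta$ sets

$$W_j^+=E[h_j(\Theta)yu^T]\,E[h_j(\Theta)uu^T]^{-1},\qquad
\Sigma_j^+=\frac{E[h_j(\Theta)(y-W_ju)(y-W_ju)^T]}{Eh_j(\Theta)}.\tag{2.1}$$

With $h_j(\Theta)$ frozen, it also performs $s\ge1$ inner steps

$$\theta_0\leftarrow\theta_0+B(\theta_0)\,\nabla_{\theta_0}E\sum_jh_j(\Theta)\ln g_j(\theta_0).\tag{2.2}$$

Let $G$ have the blocks $E[g_i(\delta_{ij}-g_j)uu^T]$, $i,j<K$, and let $R$ be its block diagonal part. The IRLS approach uses $B=\gamma R^{-1}$ with $\gamma>0$. The Newton-Raphson approach uses $B=\alpha G^{-1}$ with $0<\alpha\le1$, and the Newton approach is the case $\alpha=1$.

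This iteration $T$ fixes $\Theta^*$. Its *asymptotic convergence rate* $r$ is the spectral radius of its Jacobian $T'$ at $\Theta^*$. If the iterates tend to $\Theta^*$ and the ratio of successive errors has a limit in some norm, that limit is at most $r$. For $s=1$, $T'$ is the matrix $I+\lim_NP(\Theta^*)H(\Theta^*)$ of Yang and Ma (2011).

From now on, quantities without a parameter argument are evaluated at $\Theta^*$, and $|\cdot|$ is the Euclidean or Frobenius norm. Put $\pi_j=Eg_j$ and $\xi_j=\Sigma_j^{-1/2}(y-W_ju)$. Given $x$ and $z=j$, the vector $\xi_j$ is standard normal. The derivative of $\ln q_j$ in a direction $v=(\dot\theta_0,\dot W,\dot\Sigma)$ is

$$S_j=(a_j-\bar a)+b_j^T\xi_j+\frac{\xi_j^T\Lambda_j\xi_j-\operatorname{tr}\Lambda_j}{\sqrt2},\tag{2.3}$$

where

$$a_j=\dot\theta_{0j}^Tu,\quad\bar a=\sum_lg_la_l,\quad b_j=\Sigma_j^{-1/2}\dot W_ju,\quad\Lambda_j=\Sigma_j^{-1/2}\dot\Sigma_j\Sigma_j^{-1/2}/\sqrt2.$$

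Adding one affine function to all the $a_j$ changes nothing, so the constraint $a_K=0$ may be ignored. The complete information $F$ and the missing information $M$ (Louis, 1982) are

$$v^TFv=ES_z^2=\sum_j\Big(E[g_j(a_j-\bar a)^2]+E[g_j|b_j|^2]+\pi_j|\Lambda_j|^2\Big),\tag{2.4}$$

$$v^TMv=E\operatorname{Var}(S_z\mid x,y)=\sum_{i<j}E[h_ih_j(S_i-S_j)^2]\le2\sum_jE[h_j(1-h_j)S_j^2].\tag{2.5}$$

Thus $0\preceq M\preceq F$, and $F$ is positive definite and block diagonal, with gate block $G$. Define

$$\rho=\max_{v\ne0}\frac{v^TMv}{v^TFv}\le1.$$

With an exact M-step, the Jacobian is $J=F^{-1}M$ (Dempster et al., 1977). Using the old $W_j$ in equation 2.1 adds $(W_j^+-W_j)E[h_j(\Theta)uu^T](W_j^+-W_j)^T/Eh_j(\Theta)$ to the exact covariance update, which is a second-order change. To first order, an inner step sends the gate error $t$ to $t-BG(t-(Jv)_0)$, where $v=\Theta-\Theta^*$ and $(Jv)_0$ is the gate part of $Jv$. Therefore,

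$$T'=D+(I-D)J,\qquad D=\operatorname{diag}\big((I-BG)^s,0\big).\tag{2.6}$$

In particular, **$r=\rho$ for the Newton approach.**

## 3 Definitions and Lemmas

We use the overlap measures of Yang and Ma (2011):

$$e_{ij}(x)=E\big[\,|h_i(\delta_{ij}-h_j)|\ \big|\ x\big],\quad e_{ij}=Ee_{ij}(x),\quad e(x)=\max_{i,j}e_{ij}(x),\quad e=\max_{i,j}e_{ij}.$$

Since $e_{jj}(x)=\sum_{i\ne j}e_{ij}(x)$, both maxima occur on the diagonal. The letter $e$ always denotes overlap, and exponentials are written $\exp$. Let

$$L(t)=3+\ln(1/t),\qquad0<t\le1.$$

Differentiation shows that $tL(t)^k$ is increasing and concave for $0\le k\le3$.

The first two conditions of Yang and Ma are as follows. We do not need their third.

*Condition 1.* Almost surely, $g_j\ge\omega>0$ for all $j$.

*Condition 2.* All eigenvalues of all the $\Sigma_j$ lie in $[\beta\lambda,\lambda]$ for some $\lambda>0$, where $0<\beta\le1$.

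Let $A=Euu^T$ and $\kappa=\operatorname{ess\,sup}u^TA^{-1}u\ge n+1$. This number depends only on $P(x)$ and is finite when the inputs are bounded. By the Cauchy-Schwarz inequality, every scalar or vector affine function $b$ satisfies

$$|b(x)|^2\le\kappa E|b|^2\quad\text{almost surely}.\tag{3.1}$$

Let $\rho_a$, $\rho_b$, and $\rho_\Lambda$ be defined like $\rho$, with $v$ restricted to the gate, regression, and covariance directions, respectively.

**Lemma 1.** *Let $r_0$ be the spectral radius of $D$. Then $|r-r_0|\le(1+r_0)\rho$, and $\|T'-D\|\le(1+r_0)\rho$ in the operator norm induced by $F$. If the eigenvalues of $D$ lie in $[0,1]$, then $r_0\le r\le r_0+\rho$.*

**Proof.** Both $D$ and $J$ are self-adjoint for the inner product defined by $F$, so the norm bound follows from equation 2.6. The matrix $I-T'=(I-D)(I-J)$ has the same eigenvalues as $(I-J)^{1/2}(I-D)(I-J)^{1/2}$.

Ostrowski's theorem (Horn & Johnson, 1985, section 4.5) states that, for $X$ symmetric and $Y\succeq0$, the $k$th eigenvalue of $Y^{1/2}XY^{1/2}$ is that of $X$ times a number between the extreme eigenvalues of $Y$. So if $D$ has eigenvalues $\lambda_k$, those of $T'$ are $\lambda_k+t_k(1-\lambda_k)$ with $0\le t_k\le\rho$. The remaining claims follow. ∎

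**Lemma 2.** *We have $\max(\rho_a,\rho_b,\rho_\Lambda)\le\rho\le\rho_a+\rho_b+\rho_\Lambda$. Moreover, for every $j$,*

$$e_{jj}\le\rho_aE[g_j(1-g_j)],\qquad E\big[h_j(1-h_j)(|\xi_j|^2-m)^2\big]\le2m\pi_j\rho_\Lambda.\tag{3.2}$$

**Proof.** Split $v$ into its three $F$-orthogonal parts. The triangle inequality for the seminorm $(v^TMv)^{1/2}$, followed by the Cauchy-Schwarz inequality, gives the upper bound on $\rho$. The lower bound is immediate. For equation 3.2, use in equations 2.4 and 2.5 the direction whose only nonzero entry is $a_j=1$, and then the one whose only nonzero entry is $\Lambda_j=I$. ∎

**Lemma 3.** *Let $\xi\sim\mathcal N(0,I_m)$, and let $w\in[0,1]$ be a random variable, possibly dependent on $\xi$, with mean $t>0$. For a fixed vector $b$ and a fixed symmetric matrix $\Lambda$,*

$$E[w(b^T\xi)^2]\le2|b|^2\,tL(t),\qquad E\Big[w\,\frac{(\xi^T\Lambda\xi-\operatorname{tr}\Lambda)^2}2\Big]\le2|\Lambda|^2\,t\Big(L(t)+\sqrt{L(t)}\Big)^2.$$

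**Proof.** Suppose that $X\ge0$ satisfies $\Pr(X>\psi(\tau))\le2\exp(-\tau)$ for all $\tau>0$. Its decreasing rearrangement then satisfies $X^*(\nu)\le\psi(\ln(2/\nu))$. The Hardy-Littlewood rearrangement inequality gives

$$E[wX]\le\int_0^tX^*(\nu)\,d\nu\le t\,E\psi(\sigma),$$

where $\sigma-\ln(2/t)$ is a standard exponential variable. Note that $E\sigma\le\|\sigma\|_2\le\ln(2/t)+\sqrt2\le L(t)$.

Normalize $|b|=|\Lambda|=1$. For the linear form, take $\psi(\tau)=2\tau$. For the quadratic form, we follow Laurent and Massart (2000). If $\Lambda$ has eigenvalues $\lambda_k$ and $|\nu|<1/2$, then

$$\ln E\exp\big(\nu(\xi^T\Lambda\xi-\operatorname{tr}\Lambda)\big)=\sum_k\Big(-\nu\lambda_k-\tfrac12\ln(1-2\nu\lambda_k)\Big)\le\frac{\nu^2}{1-2|\nu|}.$$

Chernoff's bound gives $\Pr(|\xi^T\Lambda\xi-\operatorname{tr}\Lambda|>2\tau+2\sqrt\tau)\le2\exp(-\tau)$. Take $\psi(\tau)=2(\tau+\sqrt\tau)^2$ and apply Minkowski's inequality to $\sigma+\sqrt\sigma$. ∎

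**Lemma 4.** *Let $x$ have a log-concave density, let $\xi\sim\mathcal N(0,I_m)$ be independent of $x$, and let $w\in[0,1]$ have mean $t>0$. For affine functions $a(x)\in\mathbb R$ and $b(x)\in\mathbb R^m$, and a universal constant $C$,*

$$E[wa^2]\le C\,tL(t)^2Ea^2,\qquad E[w(b^T\xi)^2]\le C\,tL(t)^3E|b|^2.$$

**Proof.** By Borell's (1974) lemma, every log-concave real random variable, and hence $a(x)$, satisfies $\|a\|_k\le C_0k\|a\|_2$ for $k\ge2$, with $C_0$ universal. Minkowski's inequality for $\sum_lb_l^2$ gives the same bound for $|b|$. Conditioning on $x$ then gives $\|b^T\xi\|_k\le C_0k^{3/2}(E|b|^2)^{1/2}$. Now use Hölder's inequality, $E[wX^2]\le t^{1-1/k}\|X\|_{2k}^2$, with $k=L(t)$, for which $t^{-1/k}\le3$. ∎

For finite samples we need coordinates adapted to $\Theta^*$. Assume condition 1 and $\kappa<\infty$, and let $\tilde u=A^{-1/2}u$. The *standardized coordinates* $v=(\nu_j,U_j,V_j)_j$, with $\nu_K=0$ and $I+V_j\succ0$, describe the following model. Its gate logits are $\theta_{0j}^{*T}u+\nu_j^T\tilde u$, and given $x$ and $z=j$,

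$$\xi_j\sim\mathcal N\big((I+V_j)^{-1}U_j\tilde u,\ (I+V_j)^{-1}\big).$$

Here $\xi_j$ is still defined by $\Theta^*$. This is a smooth one-to-one reparameterization, and $v=0$ represents $\Theta^*$. Direct calculation gives

$$\ell_j(v):=\ln\frac{q_j(v)}{q_j}=\nu_j^T\tilde u+\xi_j^TU_j\tilde u-\tfrac12\xi_j^TV_j\xi_j-\Psi_j(v),$$

$$\Psi_j(v)=\ln\sum_lg_l\exp(\nu_l^T\tilde u)+\tfrac12\tilde u^TU_j^T(I+V_j)^{-1}U_j\tilde u-\tfrac12\ln\det(I+V_j).$$

As a sum of log-partition functions, $\Psi_j$ is convex.

In the rest of this section and in theorem 4, the constants $c,C,C_1,C_2$ depend only on $m$, $\kappa$, and $\omega$. These also bound $n$ and $K$. On $|v|\le1/2$, the first three derivatives of $\Psi_j$ are bounded by $C$. Hence, with $Y_j=1+|\xi_j|^2$,

$$|\nabla\ell_j(v)|\le CY_j,\qquad|\ell_j(v)|\le C|v|Y_j.\tag{3.3}$$

**Lemma 5.** *Assume condition 1 and $\kappa<\infty$, and let*

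$$Z_\delta=\sup_{|v|\le\delta}\sum_{i\ne j}h_i(v)h_j(v)(Y_i^2+Y_j^2).$$

*Then $EZ_\delta\le Ce^{1-C\delta}L(e)^2$ for $0\le\delta\le c$.*

**Proof.** We have $h_i(v)=h_i\exp(\ell_i)/\sum_lh_l\exp(\ell_l)$. Convexity of $t^{-2}$ gives

$$h_i(v)h_j(v)\le\sum_lh_ih_jh_l\exp(\ell_i+\ell_j-2\ell_l).$$

By equation 3.3, the exponent is at most $C_1\delta\max(Y_i,Y_j,Y_l)$. Put $H(Y)=Y^2\exp(C_1\delta Y)$. Since $\sum_{i\ne j}h_ih_j\le1-h_l^2\le2(1-h_l)$ for every $l$,

$$Z_\delta\le2\sum_{i\ne j}\sum_lh_ih_jh_l\big(H(Y_i)+H(Y_j)+H(Y_l)\big)\le8\sum_lh_l(1-h_l)H(Y_l).$$

Choose $c\le1/2$ so that $C_1c\le1/8$, and split each expectation at $Y_l=\tau:=8L(e)$. Given $z=l$, the variable $Y_l$ is distributed as $Y=1+\chi^2_m$. Thus

$$E[h_l(1-h_l)H(Y_l)]\le eH(\tau)+\exp(-\tau/8)\,E[Y^2\exp(Y/4)]\le Ce^{1-8C_1\delta}L(e)^2.$$

Summing over $l$ completes the proof. ∎

## 4 Main Theorems

Our first theorem is nonasymptotic in the overlap. It places no restriction on the means or the covariance matrices, and its bounds do not depend on the output dimension.

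**Theorem 1.** *Assume condition 1 and $\kappa<\infty$, and write $L=L(e)$. Then*

$$4e\ \le\ \rho\ \le\ \frac{4e}{\omega}\Big[\big(L+\sqrt L\big)^2+\kappa(L+1)\Big].\tag{4.1}$$

*In particular, for fixed $\omega$ and $\kappa$,*

$$\rho\le\Big(\frac4\omega+o(1)\Big)\,e\ln^2\frac1e\qquad(e\to0).\tag{4.2}$$

*Equality in equation 4.2 is attained for every $K\ge3$ and $\omega\le1/K$, and for $K=2$ and $\omega=1/2$. There are also models with $e\to0$ and $\rho=O(e)$.*

**Proof.** The lower bound follows from equation 3.2, because $g_j(1-g_j)\le1/4$. For the upper bound, we treat the three blocks separately.

For a gate direction, $S_i-S_j=a_i-a_j$ is affine. By equation 3.1,

$$v^TMv\le\kappa\sum_{i<j}e_{ij}E(a_i-a_j)^2\le2\kappa\sum_je_{jj}E(a_j-\bar a)^2\le\frac{2\kappa e}{\omega}\,v^TFv.$$

For the other blocks, we use

$$E[h_j(1-h_j)S_j^2\mid x]=g_j\,E[(1-h_j)S_j^2\mid x,z=j].$$

Given $x$ and $z=j$, the weight $1-h_j$ has mean $t=e_{jj}(x)/g_j$, and $L(t)\le L_j:=L(e_{jj}(x))$. By lemma 3, the last display is at most $2|b_j|^2e_{jj}(x)L_j$ for a regression direction. It is at most $2|\Lambda_j|^2e_{jj}(x)(L_j+\sqrt{L_j})^2$ for a covariance direction.

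We have $|b_j|^2\le(\kappa/\omega)E[g_j|b_j|^2]$ and $\pi_j\ge\omega$. Equations 2.4 and 2.5 therefore give

$$\rho_a\le\frac{2\kappa e}\omega,\qquad\rho_b\le\frac{4\kappa}\omega\max_jE[e_{jj}(x)L_j],\qquad\rho_\Lambda\le\frac4\omega\max_jE\Big[e_{jj}(x)\big(L_j+\sqrt{L_j}\big)^2\Big].\tag{4.3}$$

By concavity and monotonicity, $E[e_{jj}(x)L_j^k]\le eL(e)^k$ for $k=1,3/2,2$. Lemma 2 now yields equation 4.1. The two attainment claims are proved in examples 1 and 2 of section 5. ∎

**Corollary 1.** *Under the assumptions of theorem 1, the following hold with $\rho$ bounded as in equation 4.1.*

i. *For the Newton approach, $r=\rho$.*

ii. *For the Newton-Raphson approach, $(1-\alpha)^s\le r\le(1-\alpha)^s+\rho$.*

iii. *For the IRLS approach, $|r-r_0|\le(1+r_0)\rho$, where $r_0=\max_k|1-\gamma\mu_k|^s$ and the $\mu_k$ are the eigenvalues of $R^{-1}G$. If $K=2$, then $r_0=|1-\gamma|^s$. If $K\ge3$, then $r_0\ge(\omega/3)^s$ for every $\gamma$.*

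**Proof.** Equation 2.6 and lemma 1 give everything except the last two claims. For $K=2$, we have $R=G$.

Let $K\ge3$. The diagonal blocks of $R^{-1}G$ are identity matrices, so its trace gives $\mu_{\max}\ge1$. In the direction $a_1=\dots=a_{K-1}=1$, $a_K=0$, the quadratic forms of $G$ and $R$ are $E[g_K(1-g_K)]$ and $\sum_{j<K}E[g_j(1-g_j)]$. For $j<K$, we have $1-g_j\ge g_K+\omega\ge(1+\omega)g_K$. Hence $\mu_{\min}\le1/(1+\omega)$, and

$$\max_k|1-\gamma\mu_k|\ge\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}}\ge\frac{\omega}{2+\omega}\ge\frac\omega3.\qquad∎$$

**Remark 1.** For $s=1$, this replaces the remainder $o(e^{0.5-\varepsilon})$ in all three rate bounds of Yang and Ma (2011) by $O(e\ln^2(1/e))$ and makes them two-sided. Chen et al. (1999) observed that IRLS omits the off-diagonal blocks of $G$, and Yang and Ma suggested from their upper bound that it remains linear. Part iii proves this for $K\ge3$, whatever the learning rate.

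The next theorem locates each model between the two ends of equation 4.1. Define

$$\Phi=\int e(x)\,L(e(x))^2\,P(x)\,dx.$$

**Theorem 2.** *Assume conditions 1 and 2 and $\kappa<\infty$. Then*

$$\frac{\Phi}{4m+c_0^2}\le\rho\le\frac{12\kappa}{\omega}\,\Phi,\qquad c_0=3+\ln\frac2\omega+\frac m2\ln\frac{2\pi}\beta+\frac{5m}4.$$

*The upper bound does not require condition 2.*

**Proof.** We have $L_j\ge3$ and $e_{jj}(x)L_j^2\le e(x)L(e(x))^2$. The three bounds in equation 4.3 therefore sum to at most $(2\kappa/9+4\kappa/3+10)\Phi/\omega\le12\kappa\Phi/\omega$.

For the lower bound, fix $x$, $y$, and $i\ne j$, and put $\tau=\max(|\xi_i|^2,|\xi_j|^2)$. On the cube of side $\sqrt{\beta\lambda}$ centered at $y$, both squared standardized residuals are at most $2\tau+m/2$. On that cube,

$$\min(q_i,q_j)\ge\omega(2\pi\lambda)^{-m/2}\exp(-\tau-m/4).$$

Also, $h_j(1-h_j)p\ge q_iq_j/(q_i+q_j)\ge\frac12\min(q_i,q_j)$. Integrating over the cube gives

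$$e(x)\ge\frac\omega2\Big(\frac\beta{2\pi}\Big)^{m/2}\exp(-\tau-m/4),$$

that is, $L(e(x))\le\tau-m+c_0$. Consequently, for every $y$,

$$L(e(x))^2\le2(|\xi_i|^2-m)^2+2(|\xi_j|^2-m)^2+2c_0^2.$$

Multiply by $h_ih_j$, sum over $i<j$, and take expectations. Since $\sum_{i<j}e_{ij}(x)\ge e(x)$, equation 3.2 gives

$$\Phi\le2\sum_jE\big[h_j(1-h_j)(|\xi_j|^2-m)^2\big]+c_0^2\sum_je_{jj}\le(4m+c_0^2)\rho.\qquad∎$$

**Remark 2.** At a given average overlap, EM is slowest when the overlap is spread evenly over the inputs. It is fastest when the overlap is concentrated on a small set, as happens when experts cross.

Condition 1 excludes sharp gates. Example 4 shows that without it, small $e$ does not imply fast convergence. The overlap must then be compared with the ambiguity left by the gate alone. For $i\ne j$, define

$$g_{ij}=\frac{g_ig_j}{g_i+g_j},\qquad\eta_{ij}=\frac{e_{ij}}{Eg_{ij}},\qquad\eta=\max_{i\ne j}\eta_{ij}.$$

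We call $\eta$ the *relative overlap*. For every real $t$,

$$h_ih_jp\le\frac{q_iq_j}{q_i+q_j}\le t^2q_i+(1-t)^2q_j.$$

Integrating in $y$ and minimizing over $t$ gives $e_{ij}(x)\le g_{ij}$. In particular, $\eta\le1$.

**Theorem 3.** *Let $P(x)$ be log-concave, and let $\Theta^*$, $K$, $m$, and $n$ be arbitrary. For a universal constant $C$,*

$$\rho\le C(K-1)\,\eta L(\eta)^3\qquad\text{and}\qquad\rho_a\le\rho\le C\rho_aL(\rho_a)^3.$$

*If $K=2$, then also $\rho\ge\eta$, so $\rho\to0$ if and only if $\eta\to0$. The exponent 3 in the first bound cannot be reduced.*

**Proof.** Each $g_j$ is log-concave in $x$. So is $g_{ij}=g_i/(1+\exp((\theta_{0i}-\theta_{0j})^Tu))$. The densities proportional to $g_jP$ and $g_{ij}P$ are therefore log-concave, however sharp the gates are.

Under the density proportional to $g_{ij}P$, the weight $e_{ij}(x)/g_{ij}\in[0,1]$ has mean $\eta_{ij}$. Lemma 4 gives

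$$E[h_ih_j(a_i-a_j)^2]\le C\eta L(\eta)^2E[g_{ij}(a_i-a_j)^2].$$

By the Cauchy-Schwarz inequality, $g_{ij}(a_i-a_j)^2\le g_i(a_i-\bar a)^2+g_j(a_j-\bar a)^2$. Summing over $i<j$ yields $\rho_a\le C(K-1)\eta L(\eta)^2$.

Given $z=j$, the input has the density $g_jP/\pi_j$, the vector $\xi_j$ is standard normal and independent of it, and $1-h_j$ has mean $e_{jj}/\pi_j$. Put $t=\max_je_{jj}/\pi_j\le1$. Equation 2.5 and lemmas 3 and 4 give

$$\rho_b+\rho_\Lambda\le C\,tL(t)^3.$$

Equation 3.2 gives $t\le\rho_a$, so lemma 2 proves the second bound. Since $Eg_{ij}\le\pi_j$, we also have $t\le(K-1)\eta$. Treating $t\le\eta$ and $t>\eta$ separately gives $tL(t)^3\le(K-1)\eta L(\eta)^3$, which proves the first bound.

For $K=2$, we have $g_{12}=g_1(1-g_1)$, and equation 3.2 reads $\eta\le\rho_a$. Example 3 shows that the exponent is sharp. ∎

**Remark 3.** Theorem 3 covers gaussian inputs and uniform inputs on any convex body. Its second bound says that the gate block determines the whole rate up to logarithms.

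We finally consider $N$ independent observations. Let $T_N$ be the sample EM map with an exact M-step, written in standardized coordinates. The same sample is used in every iteration.

**Theorem 4.** *Assume condition 1 and $\kappa<\infty$. There are $c,C>0$, depending only on $m$, $\kappa$, and $\omega$, with the following property. Let $0<\zeta<1$, and suppose that*

$$\delta_N:=C\sqrt{\frac{\ln(2/\zeta)}N}\le\delta\le c,\qquad\varrho:=\frac C\zeta\,e^{1-C\delta}L(e)^2\le\frac12.$$

*Then, with probability at least $1-\zeta$:*

i. *$T_N$ maps the ball $|v|\le\delta$ into itself and is $\varrho$-Lipschitz there.*

ii. *Its unique fixed point $\hat v$ in the ball maximizes the likelihood over the ball, and $|\hat v|\le\delta_N/2$.*

iii. *The sample version of equations 2.1 and 2.2 with the Newton approach has asymptotic rate at most $\varrho$ at $\hat v$.*

**Proof.** Let $E_N$ denote the sample average, and put

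$$\Gamma(v',v)=E_N\sum_jh_j(v)\nabla\ell_j(v'),\qquad F_N=E_N\sum_jh_j\nabla^2\Psi_j(0).$$

Thus $\Gamma(\cdot,v)$ is the gradient of the concave M-step objective, and $F_N$ has mean $F$. In these coordinates, equation 2.3 has $a_j=\nu_j^T\tilde u$, $b_j=U_j\tilde u$, and $\Lambda_j=-V_j/\sqrt2$. Since $\sum_jg_j(a_j-\bar a)^2\ge\sum_{j<K}g_jg_Ka_j^2$ and $\omega\le1/2$, equation 2.4 gives $F\succeq\omega^2I$. Set $\lambda_0=\omega^2/2$.

We have $\nabla h_j(v)=\sum_ih_i(v)h_j(v)(\nabla\ell_j(v)-\nabla\ell_i(v))$. By equation 3.3, there is $C_2\ge1$ such that, for $v,v'$ in the ball,

$$E_N\sum_j|\nabla h_j(v)|\le C_2E_NZ_\delta,\qquad\|\partial_v\Gamma(v',v)\|\le C_2E_NZ_\delta.\tag{4.4}$$

The summands of $F_N$ are bounded. Those of $\Gamma(0,0)$ equal $E[\nabla\ell_z(0)\mid x,y]$. They are centered, and they are subexponential by equation 3.3 and Jensen's inequality. All these bounds depend only on $m$, $\kappa$, and $\omega$.

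Apply Bernstein's inequality to each coordinate, noting that $N\ge\ln(2/\zeta)$ when $c\le1\le C$. Apply Markov's inequality and lemma 5 to $E_NZ_\delta$. If $C$ is large enough, then with probability at least $1-\zeta$,

$$|\Gamma(0,0)|+\|F_N-F\|\le\lambda_0\delta_N/4,\qquad C_2E_NZ_\delta\le\lambda_0\varrho.\tag{4.5}$$

We work on this event. By equation 4.4 and the bounds on the derivatives of $\Psi_j$, the matrix

$$-\partial_{v'}\Gamma(v',v)=E_N\sum_jh_j(v)\nabla^2\Psi_j(v')$$

differs from $F_N$ by at most a constant times $\delta$. So for $c$ small enough and all $v,v'$ in the ball,

$$-\partial_{v'}\Gamma(v',v)\succeq\lambda_0I,\qquad\|\partial_v\Gamma(v',v)\|\le\lambda_0\varrho.\tag{4.6}$$

It follows that $|\Gamma(0,v)|\le3\lambda_0\delta/4$. Hence $v'^T\Gamma(v',v)\le-\lambda_0\delta^2/4$ when $|v'|=\delta$. The maximum of the M-step objective over the ball is therefore interior. By concavity and equation 4.6, it is the unique global maximum $T_N(v)$.

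For $v_1,v_2$ in the ball, put $v_k'=T_N(v_k)$, so that $\Gamma(v_k',v_k)=0$. Equation 4.6 gives

$$\lambda_0|v_1'-v_2'|^2\le(v_1'-v_2')^T\big(\Gamma(v_2',v_1)-\Gamma(v_2',v_2)\big)\le\lambda_0\varrho\,|v_1'-v_2'|\,|v_1-v_2|.$$

This proves part i.

The contraction has a unique fixed point, and $|\hat v|\le2|T_N(0)|\le2|\Gamma(0,0)|/\lambda_0\le\delta_N/2$. The average log likelihood has gradient $\Gamma(v,v)$, which vanishes at $\hat v$. By equation 4.6, its Hessian is negative definite on the ball. This proves part ii.

The linearization leading to equation 2.6 applies to sample averages at $\hat v$. It shows that the Newton approach has the same Jacobian there as $T_N$, and part iii follows. ∎

**Remark 4.** Fix $\zeta$ and $\varepsilon>0$. A small fixed $\delta$ gives the contraction factor $O(e^{1-\varepsilon})$ at every iteration, with a radius and a sample size independent of $e$. Taking $\delta=\delta_N$ gives the factor $O(e\ln^2(1/e))$ as soon as $N\ge\ln^2(1/e)$. We have not optimized the dependence on dimension in theorem 4. Its ball has constant radius in noise units, whereas the basins known for spherical gaussian mixtures grow with the separation (Segol & Nadler, 2021).

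## 5 Extremal Examples

All the examples are computed analytically, with a parameter $d\to\infty$. We write $\varphi$ for the standard normal density and $\asymp$ for equality up to constant factors. In examples 1 to 4, $m=1$ and all variances equal one. Examples 1 and 2 satisfy all three conditions of Yang and Ma (2011), so theorem 1 is sharp within their class too.

**Example 1: the constant $4/\omega$.** Take any bounded input. Let the gates be constant, with $g_1=g_2=\omega$ and any remaining mass shared equally. Let the means be the constants $-d,d,4d,7d,\dots$.

Since $h_ih_jp\le\sqrt{q_iq_j}$, we have $e_{12}\le\exp(-d^2/2)$, and $e_{ij}\le\exp(-9d^2/8)$ for all other pairs $i<j$. Integration over $|y|\le1/d$ gives

$$e_{12}\ge\frac{2\omega^2}d\,\frac{\varphi(d+1/d)^2}{\varphi(d-1/d)}\asymp\frac{\exp(-d^2/2)}d.$$

Thus $e\sim e_{12}$ and $\ln(1/e)\sim d^2/2$. In the direction $\Lambda_1=1$, $\Lambda_2=-1$, we have $v^TFv=2\omega$ and $S_1-S_2=\sqrt2(y^2+d^2-1)$. Therefore,

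$$\rho\ge\frac{(d^2-1)^2e_{12}}\omega\sim\frac4\omega\,e\ln^2\frac1e.$$

In the next two examples, $K=2$, $g_1=g_2=1/2$, and the means are $\pm\mu(x)$. Then $\eta=4e$ and $e(x)=\chi(\mu(x))$, where

$$\chi(\mu)=\frac{\exp(-\mu^2/2)}4\int\frac{\varphi(y)}{\cosh(\mu y)}\,dy\asymp\frac{\exp(-\mu^2/2)}{1+|\mu|}.$$

**Example 2: rate of order $e$.** Let $x$ be uniform on $[-1,1]$ and $\mu(x)=d\cdot x$. Both $\chi$ and $\chi L(\chi)^2$ are integrable on $\mathbb R$, so $e\asymp\Phi\asymp1/d$. The upper bound in theorem 2 and the inequality $\rho\ge4e$ give $\rho\asymp e$.

**Example 3: the third power of the logarithm.** Let $x$ be standard exponential and $\mu(x)=2d-x/d$. Then $x+\mu^2/2=3d^2/2+(\mu-d)^2/2$, and so

$$e\asymp d\exp(-3d^2/2)\int_{-\infty}^{2d}\frac{\exp(-(\mu-d)^2/2)}{1+|\mu|}\,\mathrm d\mu\asymp\exp(-3d^2/2).$$

A fixed fraction of $e$ comes from $|\mu-d|\le1$, where $x\ge d^2-d$. In the direction $b_1=b_2=x$, we have $v^TFv=2$ and $(S_1-S_2)^2=4x^2\mu^2$. Hence $\rho$ is at least a constant times $d^6e\asymp\eta L(\eta)^3$.

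**Example 4: vanishing overlap with rate tending to one.** Let $K=2$, let $x$ be uniform on $[-1,1]$, let the means be $\pm x$, and let $g_1=1/(1+\exp(-d\cdot x))$. Then $e\le E[g_1g_2]\sim1/(2d)$. On the other hand,

$$\frac{e(x)}{g_1g_2}\ge\int\min\big(\varphi(y-x),\varphi(y+x)\big)\,dy\ge1-|x|,$$

and $E[|x|g_1g_2]\le d^{-2}$. Thus $\rho\ge\eta\ge1-O(1/d)$. So condition 1 cannot simply be dropped from theorem 1.

**Example 5: the role of condition 2.** Take any bounded input and $K=m=2$, with equal constant gates, zero means, $\Sigma_1=\operatorname{diag}(d^2,1)$, and $\Sigma_2=\operatorname{diag}(1,d^2)$. Then $|\xi_j|\le|y|$ and

$$\frac{\exp(-|y|^2/2)}{8\pi d}\le h_1h_2p\le\frac{\exp(-|y|^2/4)}{4\pi d}.$$

When $v^TFv=1$, equation 2.3 bounds $|S_j|$ by a constant times $1+|y|^2$. Hence $\rho\asymp e\asymp1/d$, whereas $\Phi=eL(e)^2$. The lower bound in theorem 2 therefore needs condition 2.

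## 6 Conclusion

For bounded inputs and gates bounded below, the worst-case asymptotic rate of the EM algorithm for ME with a Newton inner loop is of order $e\ln^2(1/e)$. With comparable covariance eigenvalues, the rate of each model is of order $\Phi$. For log-concave inputs and arbitrary parameters, the relative overlap bounds the rate with no dependence on dimension, and for two experts it determines the rate up to logarithms. Under the assumptions of theorem 1, the nearly linear dependence on the overlap also holds at every iteration of the sample algorithm in a fixed neighborhood of the true parameter.
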